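# On an Arithmetic Threshold for the Mann-Type Subgradient-like Extragradient Method with Two Linear Mappings in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorems of Ceng, Yao and Shehu for their Mann-type subgradient-like extragradient method require three conditions on the iterates themselves. We ask which data make these conditions unnecessary. We answer this for two linear nonexpansive mappings $T,S$ of $\mathbb R^3$, where $T$ has no periodic points other than its fixed points and the viscosity weights $\alpha_n$ are nonincreasing. Suppose that the Mann damping is $O(\alpha_n)$ and $\inf n\alpha_n>0$. Then the method converges for every solvable continuous pseudomonotone problem unless $T$ is a rotation through an irrational angle $2\pi\theta$ about a unit vector $e$, $S$ is an orientation-reversing isometry, $c=\|e-Se\|/2$ lies in $(0,1)$, and
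$$\sum_{m\ \mathrm{odd}}\frac{c^{2m}}{m^2\sin^2\pi m\theta}<\infty .$$
In that case it fails for some problems. For such an $S$, failure occurs for almost every angle, but not for a topologically generic one. Damping of larger order than $\alpha_n$ always restores convergence.

**Keywords:** Mann-type subgradient-like extragradient method; hierarchical variational inequality; common fixed point problem; small divisors; quasi-periodic cocycle

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $A:C\to H$ is pseudomonotone if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We write $\mathrm{VI}(C,A)$ for the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Let $T,S:C\to C$ be given, and let $f:C\to C$ be a contraction with constant $\delta<1$. The hierarchical variational inequality asks for
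$$x^*\in\Omega:=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\quad\text{with}\quad\langle f(x^*)-x^*,p-x^*\rangle\le0\quad\forall p\in\Omega .\tag{1}$$

Building on [2–4], Ceng, Yao and Shehu [1] proposed two methods for this problem, with an asymptotically nonexpansive $T$ and finitely many nonexpansive mappings. For a single nonexpansive mapping $S$ they read as follows.

**Algorithm 1** (see [1], Algorithms 3 and 4). **Initialization:** Fix $\mu>0$, $l\in(0,1)$, $\lambda\in(0,1/\mu)$ and $x_1\in C$.

*Step 1.* Put $w_n=(1-\sigma_n)x_n+\sigma_nSx_n$, $y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n$.

*Step 2.* Put $t_n=w_n-\tau_nr_n$, where $\tau_n$ is the largest $\tau\in\{1,l,l^2,\dots\}$ with
$$\langle Aw_n-A(w_n-\tau r_n),r_n\rangle\le\tfrac\mu2\|r_n\|^2 .$$

*Step 3.* Put $C_n=\{x\in C:\langle At_n,x-w_n\rangle+\frac{\tau_n}{2\lambda}\|r_n\|^2\le0\}$, $z_n=P_{C_n}w_n$ and
$$x_{n+1}=\alpha_nf(x_n)+\beta_n\hat x_n+\gamma_nT^nz_n .$$
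Here $\hat x_n=x_n$ in the first version and $\hat x_n=w_n$ in the second.

It is proved in [1] that, if $T^nz_n-T^{n+1}z_n\to0$, then $x_n\to x^*$ exactly when $x_n-x_{n+1}\to0$ and $x_n-y_n\to0$. These three conditions refer to the run and not to the data. Additional regularity assumptions have accompanied viscosity-type iterations with powers $T^n$ since Schu's work [5].

The parameter assumptions of [1] allow the *damping* $\beta_n+1-\sigma_n$ to tend to zero. The method is then driven by the products
$$T^nS\,T^{n-1}S\cdots T^2S\,TS .$$
The classical theorems concern one mapping [6,7], a cyclic family [8] or an averaged mapping [9], and do not cover such products. This leads to our question.

> For which pairs $(T,S)$ does Algorithm 1 converge, with nothing assumed about the iterates?

We answer it for linear nonexpansive mappings of $\mathbb R^3$ such that every periodic point of $T$ is fixed. The answer is arithmetic. For irrational $\theta$ and $0\le c<1$, put
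$$\Sigma(\theta,c)=\sum_{m=1,3,5,\dots}\frac{c^{2m}}{m^2\sin^2\pi m\theta}.$$

**Definition 1.** The pair $(T,S)$ is *exceptional* if

- $T$ is a rotation of $\mathbb R^3$ through $2\pi\theta$ about a unit vector $e$, with $\theta$ irrational;
- $S$ is orthogonal and $\det S=-1$;
- $c=\|e-Se\|/2$ lies in $(0,1)$, and $\Sigma(\theta,c)<\infty$.

Take the parameters as in [1], with $\alpha_n$ nonincreasing. We show that Algorithm 1 converges for every non-exceptional pair (Theorem 1). For an exceptional pair it converges when the damping is of larger order than $\alpha_n$. If instead the damping is $O(\alpha_n)$, $\inf n\alpha_n>0$ and $A$ vanishes near the solution, then it converges exactly when $f(0)$ lies in a certain plane (Theorem 2).

When $T$ is an irrational rotation and $S$ is orthogonal, the products above form a quasi-periodic cocycle with values in $O(3)$. General theories of such cocycles are developed in [10–12]. The closest concrete model known to us is the electric quantum walk, an $SU(2)$ analogue. It has continuous spectrum for extremely Liouville fields [13] and is localized for almost every field [14]. We need an exact criterion valid at every irrational angle, and along the single orbit that the algorithm follows. We prove both without using these results. Borrowed ideas are credited where they occur.

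Section 2 collects tools, and Section 3 contains the convergence analysis. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

From now on $H=\mathbb R^3$, and $A$ is continuous and pseudomonotone on $C$. By Minty's lemma, $\mathrm{VI}(C,A)$ is closed and convex. We write $\mathbb T=\mathbb R/\mathbb Z$, and $|s|_{\mathbb T}$ for the distance from $s$ to $\mathbb Z$. Thus $2|s|_{\mathbb T}\le|\sin\pi s|\le\pi|s|_{\mathbb T}$.

**Lemma 1** (see [15]). *Let $\theta$ be irrational, with partial quotients $a_k$ and convergents $p_k/q_k$, and put $\epsilon_k=q_k\theta-p_k$. For $k\ge1$,*
$$q_{k+1}=a_{k+1}q_k+q_{k-1},\qquad|p_kq_{k+1}-p_{k+1}q_k|=1,\qquad\frac1{2q_{k+1}}<|\epsilon_k|<\frac1{q_{k+1}},$$
*and $|m\theta|_{\mathbb T}\ge|\epsilon_k|$ for $1\le m<q_k$. Every reduced fraction $p/q$ with $|\theta-p/q|<1/(2q^2)$ is a convergent.*

**Lemma 2** (see [16], Chapter V, §8). *There is an absolute constant $K_0$ such that, for positive integers with $m_{k+1}\ge2m_k$ and real $B_k,\phi_k$,*
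$$\Big\|\sum_kB_k\sin(2\pi m_kt+\phi_k)\Big\|_{L^4(\mathbb T)}\le K_0\Big(\sum_kB_k^2\Big)^{1/2}.$$

The next lemma adapts Lemmas 6, 7 and 9 of [1].

**Lemma 3.** *The search in Step 2 terminates, and for $p\in\mathrm{VI}(C,A)$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\|z_n-w_n\|^2 .$$
*If $w_n\to w$ and $z_n-w_n\to0$ along a subsequence, then $w\in\mathrm{VI}(C,A)$. If $Aw_n=0$, then $z_n=w_n$.*

**Proof.** Termination follows from continuity. The projection inequality gives $\langle Aw_n,r_n\rangle\ge\|r_n\|^2/\lambda$. Since $\lambda\mu<1$, Step 2 then gives $\langle At_n,r_n\rangle\ge\|r_n\|^2/(2\lambda)$. Together with $\langle At_n,t_n-p\rangle\ge0$, this shows that $p\in C_n$, and the inequality follows.

Since $z_n\in C_n$, we have $\tau_n\|r_n\|^2\le2\lambda\|At_n\|\|z_n-w_n\|$. Along the subsequence, the right side tends to $0$ and $r_n\to r:=w-P_C(w-\lambda Aw)$. If $r\ne0$, then $\tau_n\to0$, and the rejection of the step $\tau_n/l$ contradicts the continuity of $A$ at $w$. So $r=0$.

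Finally, $Aw_n=0$ gives $r_n=0$ and $w_n\in C_n$. $\square$

Let $\theta$ be irrational, and let $M$ be a continuous $3\times3$ matrix function on $\mathbb T$ with $\|M(t)\|\le1$. An *invariant section* of $M$ is a bounded measurable $v:\mathbb T\to\mathbb R^3$ such that
$$v(t+\theta)=M(t)v(t)\quad\text{a.e.}$$
Its *mean* is $\bar v=\int_{\mathbb T}v$. The following is a vector form of the standard duality argument for uniquely ergodic systems.

**Lemma 4.** *Suppose that $u\in\mathbb R^3$ is orthogonal to the mean of every invariant section of $M$. Then for each $\varepsilon>0$ there is a continuous $g:\mathbb T\to\mathbb R^3$ with*
$$\|u-g(t)+M(t)^\top g(t+\theta)\|\le\varepsilon\quad\forall t\in\mathbb T .$$

**Proof.** Let $\nu$ be an $\mathbb R^3$-valued measure annihilating all functions $g-M^\top g(\cdot+\theta)$. Then $\nu(J+\theta)=\int_JM\,d\nu$ for Borel sets $J$, so $|\nu|(J+\theta)\le|\nu|(J)$. The total masses agree, so $|\nu|$ is invariant under the rotation. It is therefore a multiple of Lebesgue measure. Hence $d\nu=v\,dt$ for an invariant section $v$, and $\nu$ annihilates the constant function $u$. The Hahn–Banach theorem finishes the proof. $\square$

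## 3. Main Results

The following assumptions hold throughout this section.

- $T$ and $S$ are linear nonexpansive mappings of $\mathbb R^3$ that map $C$ into itself, and $\Omega\ne\emptyset$.
- $\mathrm{Fix}(T^k)=\mathrm{Fix}(T)$ for every $k\ge1$.
- $\alpha_n,\gamma_n\in(0,1)$ and $\beta_n,\sigma_n\in[0,1]$, with $\alpha_n+\beta_n+\gamma_n=1$, $\liminf\gamma_n>0$ and $\liminf\sigma_n>0$.
- $\{\alpha_n\}$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Put $F=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)$, a subspace of $\mathbb R^3$. Let $x^*=P_\Omega f(x^*)$ be the solution of (1), and put $u=f(x^*)-x^*$. All statements apply to both versions of Algorithm 1.

Let $R(t)$ be the rotation that fixes $e_3$ and multiplies $v_1+iv_2$ by $\exp(2\pi it)$. As a linear nonexpansive mapping, $T$ is the orthogonal sum of an isometry of a subspace $H_1$ and a mapping whose powers tend to zero. Let $Q$ be the orthogonal projection onto $H_1$. No root of unity other than $1$ is an eigenvalue of $T$. So, in suitable orthonormal coordinates, there are two cases.

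- (I) $T=I$ on $H_1$. We take any irrational $\theta$ and put $M(t)=QS$.
- (II) $H_1\supset e_3^\perp$ and $T=R(\theta)$ on $H_1$, with $\theta$ irrational. We put $M(t)=R(t)QS$.

In both cases $T^nS-M(n\theta)\to0$.

We first determine the invariant sections of $M$. The scalar lemma below is close to results of Herman [17] and of Fayad and Windsor [18]. We prove the form that we need.

**Lemma 5.** *Let $0\le c<1$ and $\psi(t)=\sum_{m\ \mathrm{odd}}\frac{4c^m}m\sin2\pi mt$. The following are equivalent:*

- *(a) the equation $g(t+\theta)=\exp(-i\psi(t))g(t)$ has a nonzero solution in $L^\infty(\mathbb T)$;*
- *(b) $\Sigma(\theta,c)<\infty$;*
- *(c) $\sum_{k:\ q_k\ \mathrm{odd}}a_{k+1}^2c^{2q_k}<\infty$.*

*The solution in (a) is unique up to a constant factor.*

**Proof.** Put $b_m=c^m/(m|\sin\pi m\theta|)$ and $\mathcal R=\{m\text{ odd}:|m\theta|_{\mathbb T}<1/(2m)\}$. For odd $m\notin\mathcal R$ we have $b_m\le c^m$.

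Let $m\in\mathcal R$, and let $p$ be the integer nearest to $m\theta$. Reducing $p/m$ and using Lemma 1, we can write $m=jq$, where $q\in\mathcal R$ is the denominator of a convergent and $|m\theta|_{\mathbb T}=j|q\theta|_{\mathbb T}$. Hence
$$b_m\le2c^{j-1}j^{-2}b_q .\tag{2}$$
By Lemma 1, $b_{q_k}$ is comparable to $a_{k+1}c^{q_k}$. So (b) and (c) are equivalent.

The function
$$\chi_m(t)=-\frac{2c^m\cos(2\pi mt-\pi m\theta)}{m\sin\pi m\theta}$$
satisfies $\chi_m(t+\theta)-\chi_m(t)=\frac{4c^m}m\sin2\pi mt$. Under (b), the series $\chi=\sum_{m\ \mathrm{odd}}\chi_m$ converges in $L^2$, and $g=\exp(-i\chi)$ gives (a). By ergodicity, any solution has constant modulus, and the quotient of two nonzero solutions is constant.

Now assume (a), with $|g|=1$. Multiplying $g$ by $\exp(i\sum\chi_m)$, with the sum over odd $m\notin\mathcal R$, we may restrict the sum defining $\psi$ to $\mathcal R$. For $n\in\mathbb Z$ put
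$$\psi_n(t)=\sum_{m\in\mathcal R}\big(\chi_m(t+n\theta)-\chi_m(t)\big),\qquad N(n)=\|\psi_n\|_{L^2}.$$
The $m$th term has amplitude $B_m=4b_m|\sin\pi mn\theta|\le4|n|c^m/m$. We have $g(t+n\theta)=\exp(-i\psi_n(t))g(t)$ and
$$N(n)^2=8\sum_{m\in\mathcal R}b_m^2\sin^2\pi mn\theta .$$
The function $N$ is even and subadditive.

*Step 1. There are $\rho>0$ and $\delta_0\in(0,\frac12)$ such that $N(n)\notin[\rho,2\rho]$ whenever $|n\theta|_{\mathbb T}<\delta_0$.*

By (2), $B_m\le2c^{j-1}B_q$ for $m=jq$ as above. Since $q_{k+2}\ge2q_k$, the frequencies with a given $j$ form at most two sequences to which Lemma 2 applies. Summing over $j$ gives $\|\psi_n\|_{L^4}\le K_1N(n)$, with $K_1$ independent of $n$. As $\psi_n$ has mean zero,
$$\Big|\int\exp(-i\psi_n)\Big|^2=\iint\cos(\psi_n(t)-\psi_n(t'))\,dt\,dt'\le1-N(n)^2+\tfrac23K_1^4N(n)^4 .$$
For small $\rho$, the right side is at most $1-\rho^2/2$ whenever $N(n)\in[\rho,2\rho]$. On the other hand, $\int\exp(-i\psi_n)=\int g(t+n\theta)\overline{g(t)}\,dt$ tends to $1$ as $|n\theta|_{\mathbb T}\to0$.

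*Step 2. $N(q_k)\to0$.*

The ratio $|\sin\pi mq_k\theta|/|\sin\pi m\theta|$ is at most $\pi m/2$ for $m<q_k$, by Lemma 1. It is at most $q_k\le m$ for $m\ge q_k$. It tends to zero for each fixed $m$, so dominated convergence applies.

*Step 3. Conclusion.*

Fix $k$ with $N(q_k),N(q_{k+1})<\rho$ and $|\epsilon_k|,|\epsilon_{k+1}|<\delta_0$. Suppose $|n\theta-p|<\delta_0$ with $n,p\in\mathbb Z$. The vectors $(q_k,p_k)$ and $(q_{k+1},p_{k+1})$ generate $\mathbb Z^2$. So $n\theta-p$ is a finite sum of terms $\pm\epsilon_k$, $\pm\epsilon_{k+1}$.

Order these terms as follows. While both signs remain, take a term whose sign is opposite to that of the current partial sum. Afterwards the partial sums move monotonically to $n\theta-p$. All partial sums then lie in $(-\delta_0,\delta_0)$.

Along the corresponding integers from $0$ to $n$, the value of $N$ changes by less than $\rho$ at each step. By Step 1, $N(n)<\rho$. Density and Fatou's lemma now give
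$$8\sum_{m\in\mathcal R}b_m^2\sin^2\pi ms\le\rho^2\qquad\text{for all }|s|<\delta_0 .$$
Integrating over $s$ yields $\sum_{m\in\mathcal R}b_m^2<\infty$, and (b) follows. $\square$

The next lemma reduces the three-dimensional equation to Lemma 5. The tool is a wandering vector, as in the Sz.-Nagy–Foias theory [19].

**Lemma 6.** *Let $S$ be any orthogonal $3\times3$ matrix, and put $c=\|e_3-Se_3\|/2$. The invariant sections of $R(t)S$ are as follows.*

- *(a) If $Se_3=e_3$, they are the constant multiples of $e_3$.*
- *(b) If $Se_3\ne e_3$ and $\det S=1$, the only one is $0$.*
- *(c) If $Se_3\ne e_3$ and $\det S=-1$, a nonzero one exists if and only if $c<1$ and $\Sigma(\theta,c)<\infty$. It is then unique up to a factor, and its mean is nonzero.*

**Proof.** Put $d=\det S$ and $\omega=\exp(2\pi i\theta)$.

*Step 1. Passage to $\mathbb C^2$.* Identify $v\in\mathbb R^3$ with the matrix
$$V=\begin{pmatrix}v_3&v_1+iv_2\\v_1-iv_2&-v_3\end{pmatrix}.$$
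Then $R(t)$ acts as conjugation by $D(t)=\mathrm{diag}(\exp(2\pi it),1)$. The rotation $dS$ acts as conjugation by some
$$B=\begin{pmatrix}a&b\\-\bar b&\bar a\end{pmatrix}\in SU(2),\qquad|a|^2=\frac{1+d\langle Se_3,e_3\rangle}2 .$$
In particular, $|a|=c$ when $d=-1$.

Suppose $|a|=1$. Then $S=dR(t_0)$ for some $t_0$. For an invariant section, consecutive Fourier coefficients of $v_1+iv_2$ have equal moduli, so they all vanish. Also $v_3(t+\theta)=dv_3(t)$, so $v_3$ is constant if $d=1$ and zero if $d=-1$. This agrees with the lemma. From now on assume $|a|<1$.

On $L^2(\mathbb T;\mathbb C^2)$ define unitary operators
$$(E\Phi)(t)=\exp(2\pi it)\Phi(t),\qquad(W\Phi)(t+\theta)=D(t)B\Phi(t).$$
They satisfy $EW=\omega WE$. Let $\mathcal V$ be the space of bounded operators $V$ with
$$VE=EV,\qquad VW=dWV .$$
The first relation says that $V$ is multiplication by a bounded matrix function. The second then says that
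$$V(t+\theta)=d\,D(t)BV(t)B^*D(t)^*.\tag{3}$$
So the invariant sections are precisely the Hermitian traceless elements of $\mathcal V$.

*Step 2. $W$ is a bilateral shift.* Let $\xi_1,\xi_2$ be the constant functions $(1,0)$ and $(0,1)$. Functions without negative frequencies are mapped by $W$ to functions of the same kind that are orthogonal to $\xi_1$. Hence the vectors $W^n\xi_1$, $n\in\mathbb Z$, are orthonormal. Next,
$$W\xi_1=a\bar\omega E\xi_1-\bar b\xi_2,\qquad W\xi_2=b\bar\omega E\xi_1+\bar a\xi_2 .$$
Eliminating first $E\xi_1$ and then $\xi_2$, we obtain
$$\xi_2=-b(I-aW)^{-1}W\xi_1,\qquad E\xi_1=\Theta(W)\xi_1,\qquad\Theta(\zeta)=\omega\zeta\,\frac{\bar a-\zeta}{1-a\zeta}.$$
Identify the closed span of the $W^n\xi_1$ with $L^2$ of the unit circle by $W^n\xi_1\mapsto\zeta^n$. On this span,
$$(Wh)(\zeta)=\zeta h(\zeta),\qquad(Eh)(\zeta)=\Theta(\zeta)h(\omega\zeta).$$
Since $|\Theta|=1$ on the circle, $E$ maps the span onto itself. The span contains $\xi_1$ and $\xi_2$, so it is the whole space.

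*Step 3. Computation of $\mathcal V$.* In this model, $VW=dWV$ means that $(Vh)(\zeta)=g(\zeta)h(d\zeta)$ for some $g\in L^\infty$. The relation $VE=EV$ becomes
$$\Theta(\zeta)g(\omega\zeta)=\Theta(d\zeta)g(\zeta).$$
If $d=1$, then $g$ is constant and $V$ is a scalar. This proves (b).

Let $d=-1$, and write $a\zeta=c\exp(2\pi is)$. Then
$$\Theta(\zeta)=-\omega\zeta^2\,\frac{1-\overline{a\zeta}}{1-a\zeta}=-\omega\zeta^2\exp\Big(2i\sum_{m\ge1}\frac{c^m}m\sin2\pi ms\Big).$$
The even harmonics cancel in the quotient, and $\Theta(-\zeta)/\Theta(\zeta)=\exp(-i\psi(s))$. (For $a=0$ the quotient is $1$.) By Lemma 5, $\dim\mathcal V=1$ if $\Sigma(\theta,c)<\infty$, and $\mathcal V=\{0\}$ otherwise.

The space $\mathcal V$ is closed under adjoints. By (3), its elements satisfy $\operatorname{tr}V(t+\theta)=-\operatorname{tr}V(t)$, so they are traceless. Thus the invariant sections form a real space of dimension $\dim\mathcal V$. If $c=0$, this space contains the constant $e_3$, which completes (a).

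*Step 4. The mean.* Let $0<c<1$, so that $Se_3\ne\pm e_3$, and let $v$ be an invariant section with $\bar v=0$. Complexify $\mathbb R^3$ and extend the inner product bilinearly. Take nonzero $e_\pm$ with $R(t)e_\pm=\exp(\pm2\pi it)e_\pm$. These vectors are isotropic and orthogonal to $e_3$.

Let $\hat v_j$ be the Fourier coefficients of $v$, and put $\hat s_j=S\hat v_j$. In the basis $e_+,e_3,e_-$, invariance reads
$$\omega^j\hat v_j^+=\hat s_{j-1}^+,\qquad\omega^j\hat v_j^3=\hat s_j^3,\qquad\omega^j\hat v_j^-=\hat s_{j+1}^- .$$
Suppose that $j\ge1$ and $\hat v_{j-1}=0$. Then $\hat v_j^+=\hat s_j^-=0$. Since $S$ preserves the bilinear form,
$$(\hat v_j^3)^2=(\hat s_j^3)^2=\omega^{2j}(\hat v_j^3)^2 .$$
Hence $\hat v_j^3=\hat s_j^3=0$, so $\hat v_j\in\mathbb Ce_-$ and $S\hat v_j\in\mathbb Ce_+$. If $\hat v_j\ne0$, the real matrix $S$ would preserve $e_3^\perp$, contrary to $Se_3\neq\pm e_3$. By induction $\hat v_j=0$ for all $j\ge0$. As $v$ is real, $v=0$. $\square$

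**Lemma 7.** *If $(T,S)$ is not exceptional, the mean of every invariant section of $M$ lies in $F$.*

**Proof.** Note first that $QSx=x$ implies $\|QSx\|\geq\|Sx\|$, and hence $Sx=x\in H_1$. In case (I) we have $QS\bar v=\bar v$, so $\bar v\in F$.

Consider case (II). If $QS$ is orthogonal, then $Q=I$ and Lemma 6 applies directly. Otherwise
$$X=\{x:\|QSx\|=\|x\|\}=\ker\big(I-(QS)^\top QS\big)$$
is a proper subspace. So $QS|_X$ extends to an orthogonal mapping $\tilde S$ with $\det\tilde S=1$.

Integrating $\|v(t+\theta)\|=\|QSv(t)\|\le\|v(t)\|$ shows that $v(t)\in X$ a.e. Thus $v$ is an invariant section of $R(t)\tilde S$. By Lemma 6(a),(b), it is a constant multiple of $e_3$ with $QSv=v$. Hence $Sv=v\in H_1$ and $Tv=R(\theta)v=v$. $\square$

We return to the algorithm. Put $s_n=\|x_n-x^*\|^2$ and
$$\Delta_n=\gamma_n\big[\sigma_n(1-\sigma_n)\|x_n-Sx_n\|^2+\|z_n-w_n\|^2+\beta_n\|\hat x_n-T^nz_n\|^2\big].$$
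By convexity and Lemma 3,
$$\|z_n-x^*\|^2+\|z_n-w_n\|^2\le\|w_n-x^*\|^2\le s_n-\sigma_n(1-\sigma_n)\|x_n-Sx_n\|^2 .$$
It follows that $\sqrt{s_{n+1}}\le(1-(1-\delta)\alpha_n)\sqrt{s_n}+\alpha_n\|u\|$. So $\{x_n\}$, $\{w_n\}$ and $\{z_n\}$ are bounded.

Write $x_{n+1}-x^*$ as $\alpha_nu$ plus a convex combination of $f(x_n)-f(x^*)$, $\hat x_n-x^*$ and $T^nz_n-x^*$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the identity for the squared norm of a convex combination give
$$s_{n+1}\le(1-(1-\delta)\alpha_n)s_n-\Delta_n+2\alpha_n\langle u,x_{n+1}-x^*\rangle .\tag{4}$$
Moreover, $w_n-Sx_n=(1-\sigma_n)(x_n-Sx_n)$ and
$$x_{n+1}-T^nz_n=\alpha_n(f(x_n)-T^nz_n)+\beta_n(\hat x_n-T^nz_n).$$
Therefore
$$d_n:=\|w_n-Sx_n\|+\|z_n-w_n\|+\|x_{n+1}-M(n\theta)x_n\|=O(\sqrt{\Delta_n})+o(1).\tag{5}$$

Call a nonnegative sequence $\{\eta_n\}$ *negligible* if $\alpha_n\eta_n\le\kappa\Delta_n+o(\alpha_n)$ for every $\kappa>0$. Null sequences are negligible, and so are sums and positive multiples of negligible sequences. By Young's inequality, $\{\eta_n\}$ is negligible whenever
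$$\rho_n\eta_n^2=O(\Delta_n)\quad\text{for some sequence with }\rho_n/\alpha_n\to\infty .\tag{6}$$
In particular, $\{d_n\}$ is negligible.

The next lemma uses a perturbed Lyapunov function, a device from stochastic approximation [20].

**Lemma 8.** *Suppose that for each $\varepsilon>0$ there are a bounded sequence $\{G_n\}$ and a negligible sequence $\{\eta_n\}$ such that, for large $n$,*
$$\langle u,x_n-x^*\rangle\le G_n-G_{n+1}+\varepsilon+\eta_n .$$
*Then $x_n\to x^*$.*

**Proof.** Replace $G_n$ by $G_n-\langle u,x_n\rangle$ plus a constant. Then $G_n\ge0$, and the inequality holds with $x_{n+1}$ on the left. Put $\tilde s_n=s_n+2\alpha_nG_n$. Since $\alpha_{n+1}\le\alpha_n$, inequality (4) gives, for large $n$,
$$\tilde s_{n+1}\le s_{n+1}+2\alpha_nG_{n+1}\le(1-(1-\delta)\alpha_n)\tilde s_n+2\varepsilon\alpha_n+o(\alpha_n).$$
As $\sum\alpha_n=\infty$, we obtain $\limsup s_n\le2\varepsilon/(1-\delta)$. $\square$

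**Theorem 1.** *If $(T,S)$ is not exceptional, then $x_n\to x^*$.*

**Proof.** Fix $\varepsilon>0$.

*Step 1. The variational inequality.* Let $Y$ be the intersection of $\mathrm{VI}(C,A)$ with a closed ball containing $x^*$ and all $w_n$. We claim that there is $u'\perp F$ with
$$\langle u-u',w-x^*\rangle\le\varepsilon\quad\forall w\in Y .$$
Let $\Pi$ be the projection onto $F^\perp$. Let $w^k$ maximize $\langle u,w\rangle-\frac k2\|\Pi w\|^2$ on $Y$, and put $u'=k\Pi w^k$. By optimality and $\Pi x^*=0$,
$$\langle u-u',w-x^*\rangle\le\langle u-u',w^k-x^*\rangle\le\langle u,w^k-x^*\rangle\quad\forall w\in Y .$$
Since $\Pi w^k\to0$, the cluster points of $\{w^k\}$ lie in $\Omega$. By (1), the right side is at most $\varepsilon$ for large $k$. This proves the claim.

By Lemma 3 and compactness, $\langle u-u',w_n-x^*\rangle\le2\varepsilon$ whenever $n$ is large and $\|z_n-w_n\|$ is small enough. By boundedness, there is then a constant $K$ such that
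$$\langle u-u',Sx_n-x^*\rangle\le2\varepsilon+Kd_n\quad\text{for large }n .\tag{7}$$

*Step 2. The fixed point constraints.* The vector $u''=u-S^\top(u-u')$ is orthogonal to $F$, and
$$\langle u,x_n-x^*\rangle=\langle u-u',Sx_n-x^*\rangle+\langle u'',x_n\rangle .\tag{8}$$
By Lemma 7, we may apply Lemma 4 to $u''$. With the resulting $g$, put $G_n=\langle g(n\theta),x_n\rangle$. Then
$$\langle u'',x_n\rangle\le G_n-G_{n+1}+\|g\|_\infty d_n+\varepsilon\sup_j\|x_j\| .\tag{9}$$
Relations (7)–(9) and Lemma 8 give the conclusion. $\square$

**Theorem 2.** *Let $(T,S)$ be exceptional, so that $\Omega=\{0\}$. Let $\bar v\ne0$ be the mean of a nonzero invariant section $v$ of $M$.*

- *(a) If $\langle f(0),\bar v\rangle=0$, then $x_n\to0$.*
- *(b) If $(\beta_n+1-\sigma_n)/\alpha_n\to\infty$, then $x_n\to0$.*
- *(c) Suppose that $\beta_n+1-\sigma_n=O(\alpha_n)$, $\inf n\alpha_n>0$, and $A$ vanishes on a neighborhood of $0$ in $C$. If $\langle f(0),\bar v\rangle\ne0$, then $\{x_n\}$ has no limit, for any choice of $x_1$.*

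**Proof.** Here $x^*=0$, $u=f(0)$, $M(t)=R(t)S$ and $T^nS=M(n\theta)$.

**(a)** By Lemma 6(c), Lemma 4 applies to $u$ itself. So (9) holds with $u''=u$, and Lemma 8 applies.

**(b)** Put
$$\eta_n=d_n+\min\{\|x_n-Sx_n\|,\|\hat x_n-T^nz_n\|\}.$$
This sequence is bounded. It is negligible, since the minimum satisfies (6) with $\rho_n=\beta_n+1-\sigma_n$.

We claim that $x_{n_i}\to0$ whenever $n_i\to\infty$ and $\eta_{n_i+k}\to0$ for every $k\ge0$. Otherwise we may pass to a subsequence with $n_i\theta\to t$ in $\mathbb T$ and $x_{n_i+k}\to x^{(k)}\ne0$, where
$$x^{(k+1)}=R(t+k\theta)Sx^{(k)} .$$
For each $k$, one of two alternatives holds. The first is $Sx^{(k)}=x^{(k)}$. The second is $x^{(k+1)}=x^{(k)}$ in the first version of the algorithm, and $x^{(k+1)}=Sx^{(k)}$ in the second version. Since $Se_3\ne\pm e_3$,
$$\text{a nonzero }x\text{ and }Sx\text{ cannot both lie on the axis }\mathbb Re_3 .\tag{10}$$

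Consider the second version. For large $k$ we have $t+k\theta\ne0$ in $\mathbb T$, so the second alternative puts $x^{(k+1)}=Sx^{(k)}$ on the axis. By (10), neither alternative could then hold at $k+1$. So only the first alternative occurs for large $k$.

In both versions it follows that, for large $k$,
$$\langle x^{(k+1)},e_3\rangle=\langle x^{(k)},S^\top e_3\rangle=\langle x^{(k)},e_3\rangle .$$
Thus the $x^{(k)}$ eventually lie on a fixed line and a fixed sphere, and take at most two values. If $Sx^{(k)}$ is off the axis, the pair $(x^{(k)},x^{(k+1)})$ determines $t+k\theta\in\mathbb T$. This can happen for only finitely many $k$. So $x^{(k+1)}=Sx^{(k)}$ and $Sx^{(k+1)}$ eventually lie on the axis, contradicting (10). The claim is proved.

By the claim and boundedness, for each $\varepsilon>0$ there are an integer $J$ and a constant $K$ such that
$$\langle u,x_n\rangle\le\varepsilon+K\sum_{k=0}^J\eta_{n+k}\quad\text{for large }n .$$
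The sum equals $(J+1)\eta_n+G_{n+1}-G_n$, where $G_n=\sum_{k<J}(J-k)\eta_{n+k}$. Lemma 8 applies.

**(c)** Suppose that $x_n\to x$. By (4), $\Delta_n\to0$. By (5) and density, $R(t)Sx=x$ for all $t$, so $x\in F=\{0\}$. Hence $w_n\to0$, and $z_n=w_n$ for large $n$ by Lemma 3. Since the damping is $O(\alpha_n)$,
$$x_{n+1}=M(n\theta)x_n+\alpha_n(u+o(1)).\tag{11}$$
Put
$$M_k(t)=M(t+(k-1)\theta)\cdots M(t),\qquad U_L(t)=\sum_{k=1}^LM_k(t)^\top u .$$
Then
$$\int_{\mathbb T}\langle U_L(t),v(t)\rangle\,dt=L\langle u,\bar v\rangle .\tag{12}$$
We contradict (12) by showing that $\max_t\|U_L(t)\|=o(L)$ along a subsequence. The section $v$ is only known to be measurable, so we cannot evaluate it on the orbit $\{n\theta\}$. Instead we estimate $U_L$ on the orbit and then control its derivative.

*Step 1. $\max_{L\le n<2L}\|U_L(n\theta)\|=o(L)$.*

For such $n$ put $\xi_k=M_k(n\theta)^\top x_{n+k}$, with $M_0=I$. By (11),
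$$\xi_{k+1}-\xi_k=\alpha_{n+k}M_{k+1}(n\theta)^\top(u+o(1)).$$
Divide by $\alpha_{n+k}$ and sum over $0\le k<L$. Since $1/\alpha_n$ is nondecreasing, summation by parts gives
$$\|U_L(n\theta)\|\le\frac2{\alpha_{3L}}\sup_{j\ge L}\|x_j\|+o(L).$$
This is $o(L)$, because $1/\alpha_{3L}=O(L)$.

*Step 2. $\max_t\|U_L'(t)\|=o(L^2)$.*

As in the definition of the degree of a cocycle [10], we express the derivative as an ergodic sum. We have $R'(t)x=2\pi e_3\times R(t)x$. For orthogonal $O$ we have $O^\top(e_3\times Ox)=(\det O)(O^\top e_3)\times x$. Since $\det M_j=(-1)^j$, the product rule yields
$$M_k(t)^\top M_k'(t)x=2\pi\Big(\sum_{j=1}^k(-1)^jM_j(t)^\top e_3\Big)\times x .$$
The matrices $(-1)^jM_j$ are the products generated by $R(t)(-S)$. Now $\det(-S)=1$ and $-Se_3\ne e_3$. By Lemma 6(b), this cocycle has no nonzero invariant section.

Apply Lemma 4 to it, with the vector $e_3$. The sum in parentheses then telescopes, and has norm at most $2\|g\|_\infty+k\varepsilon$. As $\varepsilon$ is arbitrary, $\max_t\|M_k'(t)\|=o(k)$. Summing over $k\le L$ proves the assertion.

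*Step 3.* Take $L=q_k$. Since $|\theta-p_k/L|<L^{-2}$, every $t\in\mathbb T$ is within $2/L$ of a point $n\theta$ with $L\le n<2L$. Steps 1 and 2 give
$$\max_t\|U_L(t)\|\le o(L)+\frac2L\,o(L^2)=o(L).$$
This contradicts (12). $\square$

**Theorem 3.** *Fix $T$, $S$ and the parameters, with $\beta_n+1-\sigma_n=O(\alpha_n)$ and $\inf n\alpha_n>0$. Algorithm 1 converges to the solution of (1) for all admissible $C$, $A$, $f$ and $x_1$ if and only if $(T,S)$ is not exceptional.*

**Proof.** Sufficiency is Theorem 1. For necessity, apply Theorem 2(c) with $C=\mathbb R^3$, $A=0$ and $f\equiv\bar v$. $\square$

**Remark 1.** We compare these results with [1].

(i) When $x_n\to x^*$, also $w_n,y_n,z_n\to x^*$. So in Theorem 1 and Theorem 2(a),(b), all three conditions on the iterates in [1] become conclusions. Theorem 2(c) shows that they cannot all be dropped under the parameter assumptions of [1].

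(ii) The results extend to affine mappings, by moving a common fixed point to the origin.

(iii) In dimensions one and two, under the same standing assumptions, the method always converges. To see this, extend $T$ and $S$ by zero to $\mathbb R^3$ and apply Theorem 1.

## 4. Applications

Take $\sigma_n=1$, $\alpha_n=\beta_n=\frac1{n+2}$ and $\gamma_n=\frac n{n+2}$. These parameters satisfy the assumptions of [1] and of Theorem 3. Let $T=R(\theta)$ with $\theta$ irrational. We say that the method *succeeds* if it converges to the solution for all admissible $C$, $A$, $f$ and $x_1$.

**Two rotations.** If $S$ is a rotation, the method succeeds for every irrational $\theta$. The growing power is responsible for this. When $T$ and $S$ have different axes, $TS$ is a rotation with nonzero fixed points, although $F=\{0\}$. So the usual viscosity iteration for $TS$ converges to a non-solution for suitable $f$.

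**A rotation and a mirror.** Let $S$ be the reflection in a plane whose normal makes an angle $\varphi\in(0,\pi/2)$ with $e_3$. Then $c=\cos\varphi$. By Theorem 3 and Lemma 5, the method succeeds if and only if
$$\sum_{k:\ q_k\ \mathrm{odd}}a_{k+1}^2(\cos\varphi)^{2q_k}=\infty .\tag{13}$$

1. If $\log q_{k+1}=o(q_k)$, the method fails for every $\varphi$. This includes almost every $\theta$ and every algebraic irrational $\theta$. A concrete instance is $\theta=(\sqrt5-1)/2$ with $S(v_1,v_2,v_3)=(-v_3,v_2,-v_1)$. Replacing $S$ by $-S$, or taking $\sigma_n=\frac12$, restores success.

2. If $|m\theta|_{\mathbb T}<\exp(-m^2)$ for infinitely many odd $m$, the method succeeds for every $\varphi$. Such irrational $\theta$ form a dense $G_\delta$ set.

3. Let $a_1=3$ and $a_{k+1}=2^{q_k}$ for $k\ge1$. All $q_k$ are odd, and the terms of (13) for $k\ge1$ are $(2\cos\varphi)^{2q_k}$. The method succeeds exactly for $\varphi\le\pi/3$. If instead $a_{k+1}=2\lceil2^{q_k}/k\rceil$, it succeeds exactly for $\varphi<\pi/3$. So either behavior can occur at the critical angle.

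4. Let $a_{k+1}=1$ whenever $q_k$ is odd. Then infinitely many $q_k$ are even, and the partial quotients following them may be arbitrarily large. The method nevertheless fails for every $\varphi$. Rational approximations with even denominators do not help, however good they are.

## 5. Conclusions

We considered two linear nonexpansive mappings of $\mathbb R^3$, with all periodic points of $T$ fixed and with nonincreasing viscosity weights. In this setting the conditions on the iterates in [1] can be replaced by a condition on the data. When the damping is $O(\alpha_n)$ and $\inf n\alpha_n>0$, the only obstruction to convergence is an irrational rotation paired with an orientation-reversing isometry. It is detected exactly by a series over the odd harmonics of the rotation angle, and damping of larger order removes it. The corresponding classification for nonlinear mappings, for longer cyclic families and in higher dimensions is not treated here.
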